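# Kolmogorov's Theorem for All Computable Functions (and Why It Needs a Deeper Network)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolmogorov's theorem represents every continuous function on a cube by a neural network whose design depends only on the dimension. Its known algorithmic versions need a modulus of uniform continuity as well as a program for the function. We ask what can be done from the program alone, when it is only required to work at computable points.

Kolmogorov's formula then fails. For every $n\ge2$, some continuous computable function of $n$ variables has no such representation by computable functions, whatever the number of terms.

A deeper design does work. We give an algorithm that turns a program for any computable function on $[0,1]^n$ into a superposition of additions and $O(n^4)$ computable functions of one variable, exact at all computable points. The design depends only on $n$. Functions without a computable modulus of continuity occur in only $\min(n,3)$ of its layers, and this number cannot be lowered.

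## 1 Some history, and the problem that it leaves open

**1900–1965: from Hilbert's question to Kolmogorov's formula.** Hilbert's 13th problem suggested that some functions of three variables cannot be built from continuous functions of two. Kolmogorov [10], completing his own and Arnold's work, showed that every continuous $f$ on $[0,1]^n$ can be written as

$$f(x_1,\dots,x_n)=\sum_{q=0}^{r}\chi_q\Big(\sum_{p=1}^n\psi_{pq}(x_p)\Big)\tag{1}$$

with $r=2n$ and continuous $\chi_q,\psi_{pq}$. Sprecher [15] showed that shifts and multiples of one inner and one outer function suffice.

**1987: the formula as a network.** Hecht-Nielsen [6] read (1) as a neural network. Its *design*, meaning the neurons and their connections, is the same for all $f$. Only the activation functions change.

**1993–2009: algorithms.** Nakamura, Mines, and Kreinovich [11] asked whether the activation functions of one fixed design can be computed from $f$ with guaranteed accuracy. They obtained a positive answer by making Sprecher's proof algorithmic. Brattka [2] proved a computable version in the framework of [16], and Braun and Griebel [4] justified an explicit construction.

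**What these algorithms need.** In [11], a function is computable if a program finds $f(x)$ from an algorithm for $x$. The proof there (Section 3.2, step 2.2) also uses an algorithm for a modulus of uniform continuity of $f$. The later constructions rely on uniform continuity too.

**1949–1963: a program does not provide a modulus.** The extra assumption is a real restriction. A program can return guaranteed intervals that shrink at every computable input, with no uniform bound on how fast they shrink. Such functions are the basic objects of Markov's constructive analysis. They can be unbounded on $[0,1]$ [17], and Orevkov [12] found one that retracts a square onto its boundary. These phenomena are related to Specker's computable increasing sequences with non-computable limits [14].

**2020: dimension collapses.** Using Orevkov's map, Kihara [9] showed that in this setting every cube behaves like a one-dimensional space and embeds in $\mathbb R^3$. His embedding consists of functions of many variables, so it does not settle any question about superpositions.

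**The open problem.** Is every computable function a superposition of addition and computable functions of one variable? Can one design serve for all of them? Can it be Kolmogorov's design?

**What we prove.** The answers are yes, yes, and no. We also find the exact number of layers in which activation functions without a computable modulus must be allowed. It is two for $n=2$, and three for every $n\ge3$.

## 2 Definitions and the main results

**Definition 1.** A real number is *computable* if an algorithm approximates it to any requested accuracy. A function on a cube, or on $\mathbb R$, is *computable* if one algorithm computes $f(x)$ from any algorithms for the coordinates of $x$.

This is the notion used in [11]. Identities between computable functions are always understood at computable points.

**Definition 2.** A set is *effectively open* if it is the union of an enumerable family of relatively open rational boxes. Its complement is *effectively closed*. An effectively closed set without computable points is *thin*, and the complement of a thin set is *full*.

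Nonempty thin subsets of $[0,1]$ exist [17].

**Definition 3.** A function $h$ is *tame on* an effectively open set $U$ if it is continuous on all of $U$ and we can enumerate the pairs $(B,J)$ with $h(B)\subset J$. Here $B\subset U$ is a closed rational box and $J$ is an open rational interval. *Tame off $A$* means tame on the complement of $A$, and *tame* means tame everywhere.

On a cube, the tame functions are the computable functions that have a computable modulus of uniform continuity. The theorem of [11, 2] computes, from a tame $f$, tame functions that satisfy (1).

**Definition 4.** A *network with $L$ wild layers* starts from $s^0=x$, forms

$$s^l=\big(s^{l-1},\ g_{l1}(h_{l1}(s^{l-1})),\ \dots,\ g_{lr_l}(h_{lr_l}(s^{l-1}))\big),\qquad 1\le l\le L,$$

and returns $h(s^L)$. The functions $h$ and $h_{li}$ are tame on whole Euclidean spaces. The $g_{li}$ are arbitrary computable functions on $\mathbb R$.

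Thus tame operations are not counted, and there is no limit on width. Formula (1) with computable $\chi_q,\psi_{pq}$ has two wild layers.

**Theorem 1.** *For every $n\ge2$ there is a design made of additions and $O(n^4)$ functions of one variable, in a number of layers bounded independently of $n$, with the following property. An algorithm transforms any program for a computable $f$ on $[0,1]^n$ into programs for these functions of one variable. They are computable on $\mathbb R$, and their superposition equals $f$ at every computable point. This superposition is a network with $\min(n,3)$ wild layers.*

**Theorem 2.** *For every $n\ge2$ there is a computable function $f$, continuous on all of $[0,1]^n$, that cannot be represented*

*(a) by formula (1), with any finite $r$ and any computable $\chi_q,\psi_{pq}$;*

*(b) by any network with fewer than $\min(n,3)$ wild layers.*

*This remains true if each function of one variable only has to be computable at the values that it actually receives.*

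**Theorem 3.** *For every $n\ge2$ there is a computable $f$ on $[0,1]^n$, with $|f|\le1$, such that $\sup|f-\tilde f|\ge1$ for every expression $\tilde f$ of type (a) or (b) whose functions of one variable are computable on all of $\mathbb R$.*

*Comments.*

1. Theorem 1 assumes neither a modulus nor a bound for $f$. We make no claim about running time.

2. Theorem 2 shows that the modulus used in [11] cannot be dispensed with, even if the inner functions may depend on $f$.

3. By Fact A below, computable functions are exactly the coded continuous functions of the minimal $\omega$-model of $\mathsf{RCA}_0$ [13]. Hence Kolmogorov's theorem, for functions given without a modulus, is not provable in $\mathsf{RCA}_0$.

4. The function in Theorem 3 is necessarily not uniformly continuous. None of the listed networks approximates it better than the constant $0$.

## 3 Proofs

In Sections 3.1–3.4, all sequences are computable sequences, and every construction is an algorithm that acts on programs for its data.

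### 3.1 Tools

**Fact A** (Ceitin [5]). *From a program for a computable $g$, one can enumerate pairs $(B,J)$ of open rational boxes and intervals such that $g(x)\in J$ for all computable $x\in B$. Every computable point lies in such boxes with arbitrarily short $J$.*

So computable functions are continuous at computable points. By bisection, a computable function on a box takes every computable value between any two of its values.

Call $\sum_{k\ge1}\varphi_k$ a *standard series* if $\varphi_k$ is tame off a thin set $S_k$, the sets $S_k$ increase, and $|\varphi_k|\le C2^{-k}$ for $k\ge2$ with a known $C$. The first term may be unbounded. The sum of such a series is computable. Conversely, every computable function on a cube is such a sum: join the boxes of Fact A with $|J|<2^{-k}$ by a partition of unity, and take differences of consecutive approximations.

**Fact B** (effective compactness; see [16]). *In a cube, the Hilbert cube, a computable product of finite sets, or a product of these, inclusion of an effectively closed set in an effectively open set can be confirmed by an algorithm.*

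Consequently, projections and tame images of such closed sets are effectively closed, and an effectively closed singleton is a computable point. Also, every effectively closed $A$ is the zero set of a tame function $d_A$ with values in $[0,1]$.

**Fact C** (effective Menger–Nöbeling theorem; compare [9]).

*(i) Given effectively closed sets $P_1,P_2,\dots$ of dimension at most $0$ in a cube, we can compute a tame map into $[0,1]$ that is injective on each $P_l$.*

*(ii) If $K$ is an effectively closed subset of the Hilbert cube and $\dim K\le1$, then some tame map $h$ into $[0,1]^3$ is injective on $K$, and no point of $h(K)$ has two rational coordinates.*

Indeed, consider two kinds of requirements: that points of the given set at distance $\ge2^{-k}$ have different images, and, in (ii), that the image misses a given line with two rational coordinates. Each defines an open set of maps, which is dense by [7, Ch. V] and Tietze's theorem. By Fact B, we can confirm that a sufficiently small ball about a rational polynomial map meets a requirement. A search for nested balls gives the map.

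**Lemma 1.** *Let $A,B$ be effectively closed, and let $w$ be tame off $B$. Then some $\tilde w$, tame off $A\cap B$, equals $w$ on $A\setminus B$ and satisfies $\sup|\tilde w|\le\sup|w|$.*

*Proof.* Take $w\cdot\max(0,1-d_A/d_B)$ off $B$, and $0$ on $\{d_A>d_B\}$. These definitions agree, and the two open sets cover the complement of $A\cap B$. ∎

We call $\tilde w$ the *cutoff of $w$ along $A$*.

Let $s$ be a finite tuple of computable functions, with known bounds, on a box $Y$. We say that $w$ *can be read from* $s$ if $w(y)=\Gamma(y,s(y))$ for a tame $\Gamma$.

**Lemma 2.** *Suppose that for each $k$ we can enumerate effectively open sets covering all of $Y$, and on each of them approximate $w$ within $2^{-k}$ by a function read from $s$. Then $w$ can be read from $s$.*

*Proof.* A finite subcover and a partition of unity give a tame $\Gamma_k$ that works within $2^{-k}$ on $Y$. Truncate each $\Gamma_{k+1}-\Gamma_k$ to $[-2^{1-k},2^{1-k}]$ and add the results to $\Gamma_1$. ∎

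The local approximations may use functions that are tame only on the open set in question, since we can pass to small boxes inside it.

**Lemma 3.** *Let $|w_j|\le1$, and let $w_j$ be tame off $P_j$, where the $P_j$ are pairwise disjoint thin sets. Then every $w_j$ can be read from $w=\sum_i2^{-i}w_i$.*

*Proof.* Fix $k\ge j$. Off $P_j$, the function $w_j$ is tame. Off the union of the other $P_i$ with $i\le k$, it is within $2^{j-k}$ of $2^j\big(w-\sum_{i\le k,\,i\ne j}2^{-i}w_i\big)$. These two open sets cover $Y$, so Lemma 2 applies. ∎

### 3.2 An algorithm for singularities along coordinate hyperplanes

**Motivation.** Infinitely many terms, each with its own singularities, must share finitely many neurons. We first arrange this when the singular sets are disjoint, using Kolmogorov's shifted grids [10]. Then we reduce nested singular sets to two disjoint families.

**Lemma 4.** *Let $Y=[0,1]^m$. For $j\ge1$, let $z_j:Y\to[0,2]$ be tame, and let $u_j:\mathbb R\to[-1,1]$ be tame off a thin set $Z_j\subset[0,2]$. Suppose that the sets $\Sigma_j=z_j^{-1}(Z_j)$ are pairwise disjoint. Then all $u_j\circ z_j$ can be read from $m+1$ functions $g_q\circ h_q$, where $h_q$ is tame, $g_q$ is computable, and $|g_q|\le1$.*

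*Proof.*

1. *Tolerances.* There is a tame $\omega_j:\mathbb R\to[0,1]$ with zero set $Z_j$ such that, for $t\notin Z_j$,

$$|s-t|\le\omega_j(t)\quad\Longrightarrow\quad s\notin Z_j\ \text{ and }\ |u_j(s)-u_j(t)|\le d_{Z_j}(t).\tag{2}$$

To get it, cover $\mathbb R\setminus Z_j$ by open rational intervals $I_i$ whose closures miss $Z_j$. Compute a radius $r_i\le1$ that works for all $t\in I_i$, and take $\omega_j=\sum_i2^{-i}r_i\,d_{\mathbb R\setminus I_i}$.

2. *Inner functions.* Start with $h_q^0=0$ for $0\le q\le m$. Stage $j$ will produce tame functions $h_q^j$ and a rational $\delta_j>0$. Interiors are taken relative to $Y$.

By Fact B, find a finite union $K_j$ of closed rational boxes that contains $\Sigma_j$ in its interior and misses all earlier $\Sigma_i$. Choose a rational $\eta_j\in(0,2^{-j}]$ with

$$\eta_j\le2^{-j}\delta_i\,\omega_i(z_i(y))\qquad(i<j,\ y\in K_j).\tag{3}$$

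For a small rational $\mu$ and each $q$, delete from the line the open intervals of length $\mu/(2m+2)$ centered at the points of $\mu(\mathbb Z+q/(m+1))$. Products of the remaining intervals, intersected with $Y$, form the $q$-th family of disjoint boxes. A coordinate lies in the closure of a deleted interval for at most one $q$. So every point is interior to a box of some family.

Keep the boxes that lie in the interior of $K_j$. Take $\mu$ so small that their interiors cover $\Sigma_j$, and that $h_q^{j-1}$ varies by less than $\eta_j/3$ on each box of family $q$.

Give the boxes $Q$ of family $q$ distinct rational numbers $c_Q$, each within $\eta_j/3$ of a value of $h_q^{j-1}$ on $Q$. Take $\delta_j<\eta_j/6$ so small that, for every $q$, the intervals $[c_Q-2\delta_j,c_Q+4\delta_j]$ are disjoint and miss the thin sets $C_{qi}$ of earlier stages. Put

$$C_{qj}=\bigcup_Q(c_Q+\delta_jZ_j).$$

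Using bump functions with disjoint supports in $K_j$, change $h_q^{j-1}$ by at most $\eta_j$ so that

$$h_q^j=c_Q+\delta_jz_j\quad\text{on each box }Q\text{ of family }q.$$

The limit $h_q=\lim_jh_q^j$ is tame.

3. *Outer functions.* Fix a piecewise linear $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $[-1,3]$ and $0$ outside $(-2,4)$. Put

$$w_{qj}(s)=\sum_Q(\kappa u_j)\Big(\frac{s-c_Q}{\delta_j}\Big),\qquad g_q=\sum_j2^{-j}w_{qj},$$

where $Q$ runs over family $q$ of stage $j$. The function $w_{qj}$ is tame off $C_{qj}$, and for fixed $q$ these thin sets are disjoint. By Lemma 3, $w_{qj}\circ h_q$ can be read from $g_q\circ h_q$.

4. *Reading.* Let $y$ be a computable point of such a box $Q$. By (3), all later stages together move $h_q(y)$ by at most $\delta_j\omega_j(z_j(y))$. By (2),

$$|w_{qj}(h_q(y))-u_j(z_j(y))|\le d_{Z_j}(z_j(y)).$$

The sets $\operatorname{int}Q\cap\{d_{Z_j}\circ z_j<2^{-k}\}$ cover $\Sigma_j$. Off $\Sigma_j$, the function $u_j\circ z_j$ is tame. Lemma 2 finishes the proof. ∎

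We will use *tilings*. If $T$ is a closed rational interval and $A$ is thin, then $T\setminus A$ is a union of non-overlapping closed rational intervals, called tiles, which is locally finite in $T\setminus A$. To enumerate the tiles, list closed intervals in $T\setminus A$ whose relative interiors cover it, remove from each the earlier ones, and take closures of the pieces. Every endpoint of a tile, except the ends of $T$, is shared by two tiles.

**Lemma 5.** *Write points of $[0,1]^m$ as $y=(v,t)$, with $t$ the last coordinate. Let $F$ be the sum of a standard series whose $k$-th term is tame off $\{t\in A_k\}$, where $A_k\subset[0,1]$ is thin. Then*

$$F(y)=\Lambda(t)\,\Gamma\big(y,\ g_1(h_1(y)),\dots,g_r(h_r(y))\big),\qquad r=8(m+1),$$

*where $\Gamma,h_i$ are tame, $\Lambda,g_i$ are computable, and $|g_i|\le1$.*

*Proof.*

1. *Normalization.* After renumbering, the $A_k$ increase, and we have partial sums $F_k$, tame off $\{t\in A_k\}$, with $|F-F_k|\le2^{-k}$. Put $\Lambda(t)=4(1+\max_v|F_1(v,t)|)$. Replace $F$ by $F/\Lambda+1/4$, do the same to each $F_k$, and truncate. We may now assume that all values lie in $[0,1/2]$. For rational $t$, the function $F(\cdot,t)$ is tame.

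2. *A tree of tiles.* Put $T_\emptyset=[0,1]$ and $k_\emptyset=1$. Given $T_\sigma$ and $k_\sigma$, tile $T_\sigma\setminus A_{k_\sigma}$ by $T_{\sigma1},T_{\sigma2},\dots$, and put $k_{\sigma i}=k_\sigma+i$. The set

$$Z_\sigma=T_\sigma\setminus\bigcup_{i,j}T_{\sigma ij}$$

is thin and lies in the interior of $T_\sigma$. The sets $Z_\sigma$ with $\sigma$ of even length are pairwise disjoint. So are those with $\sigma$ of odd length.

3. *Local models of $F$.* For $t\in T_{\sigma i}$, let $G_\sigma$ be $F_{k_{\sigma i}}$ plus the function, affine in $t$, that makes it equal to $F$ at both ends of $T_{\sigma i}$. Truncate the result to $[0,1/2]$. Outside $T_\sigma$, continue it as a constant in $t$. Then $G_\sigma$ is tame off $\{t\in Z_\sigma\}$, and $|G_\sigma-F|\le2^{1-i}$ for $t\in T_{\sigma i}$.

It is enough to read all the $G_\sigma$. Indeed, $F_k$ approximates $F$ within $2^{-k}$ for $t\notin A_k$, and $G_\sigma$ does so for

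$$t\in\operatorname{int}T_\sigma\setminus(T_{\sigma1}\cup\dots\cup T_{\sigma k}).\tag{4}$$

If $t\in A_k$, descend through tiles that contain $t$. Since $k_\sigma$ increases, we reach a $\sigma$ with $t\in T_\sigma\cap A_{k_\sigma}$, and then $t$ satisfies (4). So these open sets cover $[0,1]$, and Lemma 2 applies.

4. *Storing $G_\sigma$ in a small displacement.* Tile $[0,1]\setminus Z_\sigma$, and split the $i$-th tile into pieces shorter than $2^{-i}$. Tile the rest of $\mathbb R$ by unit intervals. Let the angle $\theta_\sigma$, taken modulo $2\pi$, grow linearly from $0$ to $2\pi$ across each tile. Its sine and cosine are tame off $Z_\sigma$.

For $t\notin Z_\sigma$, move to the right from $t$ until the angle has grown by $2\pi G_\sigma(v,t)$, and call the point reached $z_\sigma(v,t)$. It lies in the same tile as $t$ or in the next one. For $t\in Z_\sigma$, put $z_\sigma(v,t)=t$.

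The function $z_\sigma$ is tame off $\{t\in Z_\sigma\}$. For each $\varepsilon$, we can compute finitely many tiles outside which $|z_\sigma-t|<\varepsilon$. Hence $z_\sigma$ is tame everywhere. Moreover, $z_\sigma\in Z_\sigma$ exactly when $t\in Z_\sigma$, and

$$G_\sigma=\frac1{2\pi}\arccos\big(\cos\theta_\sigma(z_\sigma)\cos\theta_\sigma(t)+\sin\theta_\sigma(z_\sigma)\sin\theta_\sigma(t)\big).$$

Now apply Lemma 4 eight times: for even or odd length of $\sigma$, for sine or cosine, and for the argument $z_\sigma$ or $t$. ∎

**Lemma 6.** *Let $F$ on $[0,1]^m$ be the sum of a standard series whose $k$-th term $\varphi_k$ is tame on $V_k^m$, where $V_k\subset[0,1]$ is full. Then $F$ is a sum of $m$ functions as in Lemma 5, one for each coordinate.*

*Proof.* Let $d=d_{[0,1]\setminus V_k}$ and $a_p(y)=\max\big(0,\,2\min_id(y_i)-d(y_p)\big)$. On $V_k^m$ we have $\sum_ia_i>0$, so we can split $\varphi_k$ into the pieces $\varphi_ka_p/\sum_ia_i$. Extend the $p$-th piece by $0$ to the open set $\{2\min_id(y_i)<d(y_p)\}$. It is then tame wherever $y_p\in V_k$. Sum these pieces over $k$. ∎

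### 3.3 An algorithm with two wild layers

**Motivation.** A general thin set is not contained in a thin family of coordinate hyperplanes. We will construct two new coordinates $z_1,z_2$ such that a point can approach $S_k$ only if one of them approaches a thin subset of the line.

**Lemma 7.** *Let $F$ on $Y=[0,1]^m$ be the sum of a standard series, and suppose that no point of its sets $S_k$ has two rational coordinates. Then*

$$F(y)=\Phi(y,z_1(y),z_2(y)),\qquad z_i(y)=\Psi_i(y,\tau_i(y)),$$

*where the $\tau_i$ are tame, Lemma 5 applies to the $\Psi_i$, and Lemma 6 applies to $\Phi$.*

*Proof.*

1. *Two grids.* For $i=1,2$, shift the dyadic cubes by $(i/3,\dots,i/3)$. Those of side $2^{-l}$ have level $l$. Let $L_i$ be the union of the boundaries of all these cubes. The two grids have no common hyperplane, so a point of $L_1\cap L_2$ has two rational coordinates. Hence

$$S_k\cap L_1\cap L_2=\emptyset.\tag{5}$$

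In steps 2–4 we fix $i$ and omit it. Number the level-$l$ cubes that meet $Y$ from $0$ to $M_l-1$. Put $\gamma_1=1/10$, $\delta_l=\gamma_l/M_l$, and $\gamma_{l+1}=\delta_l/10$. Then $\sum_{j>l}\gamma_j\le\delta_l/9$.

2. *Writing cube numbers into $z$.* Start with $z^0=1/2$ and $P_0=\emptyset$. Suppose that $z^{l-1}$ is tame off a thin set $P_{l-1}\subset S_l\cap L$. Enumerate the pairs $(Q_j,r_j)$ with these properties:

- $Q_j$ is a grid cube of level at least $l$ that meets $Y$ and misses $P_{l-1}$;
- the integer $r_j$, reduced modulo $M_l$, is the number of the level-$l$ cube that contains $Q_j$;
- $|\delta_lr_j-z^{l-1}|<\gamma_l$ on $Q_j\cap Y$.

By continuity, these cubes cover $Y\setminus L$. The sets $D_j=(Y\cap\operatorname{int}Q_j)\setminus(Q_1\cup\dots\cup Q_{j-1})$ are disjoint and effectively open. Their union $D$ contains $Y\setminus L$.

The function equal to $\delta_lr_j-z^{l-1}$ on $D_j$ is tame on $D$. Let $w_l$ be its cutoff along $S_l$, and put

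$$z^l=z^{l-1}+w_l,\qquad P_l=S_l\setminus D.$$

Then $P_{l-1}\subset P_l\subset S_l\cap L$, the function $z^l$ is tame off $P_l$, and $|w_l|\le\gamma_l$. So $z=\lim z^l$ is computable, with values in $[0,1]$. Its graph lies in the effectively closed set

$$K=\{(y,t)\in Y\times[0,1]:\ \text{for all }l,\ \ y\in P_l\ \text{ or }\ |t-z^l(y)|\le\delta_l/9\}.$$

3. *The values of $z$ detect $S_k$.* Let $R_k$ consist of the pairs $(y,t)\in S_k\times[0,1]$ with the following property: for each $l\ge k$, there is an integer $r$ such that $|t-\delta_lr|\le\delta_l/9$ and $y$ lies in the level-$l$ cube numbered $r\bmod M_l$. This set is effectively closed, and so is its projection $Z_k$ to the $t$-axis.

In $R_k$, the value $t$ determines every $r$, and hence determines $y$. If $t\in Z_k$ were computable, then $y\in S_k$ would be computable by Fact B. So $Z_k$ is thin. By step 2,

$$(y,t)\in K,\quad y\in S_k\setminus L\quad\Longrightarrow\quad t\in Z_k.\tag{6}$$

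4. *Computing $z$ in one wild layer.* The set $P_l$ is the union of its intersections with countably many rational hyperplanes. On each intersection, all the other coordinates are irrational. By the sum theorem [7, Ch. II], $\dim P_l\le0$. Fact C(i) gives a tame $\tau$ that is injective on each $P_l$. As in step 3, $\tau(P_l)$ is thin.

Regard $w_l$ as a function of $(y,t)$, and take its cutoff $\tilde w_l$ along the graph of $\tau$. It is tame off $\{t\in\tau(P_l)\}$. So Lemma 5 applies to $\Psi=1/2+\sum_l\tilde w_l$, and $z(y)=\Psi(y,\tau(y))$.

5. *Computing $F$.* Restore the index $i$. Regard the terms $\varphi_k$ of $F$ as functions of $(y,t_1,t_2)$. Take their cutoffs along the set where $(y,t_1)\in K_1$ and $(y,t_2)\in K_2$, and let $\Phi$ be the sum. By (5) and (6), the $k$-th cutoff is tame wherever $t_1\notin Z_{1k}$ and $t_2\notin Z_{2k}$. So Lemma 6 applies to $\Phi$, and $\Phi(y,z_1(y),z_2(y))=F(y)$. ∎

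A thin subset of the square contains no rational point. Thus Lemma 7 applies to every computable function of two variables.

### 3.4 One more layer serves all dimensions

**Motivation.** Following Kihara [9], we use Orevkov's phenomenon to map the cube into a one-dimensional set. This must cost only one wild layer. So we need a form of Orevkov's map whose singularities stay on coordinate hyperplanes under composition.

Call a function $\varphi$ on $[0,1]^m$ a *selection* if there are a full $V\subset[0,1]$ and finitely many $u_a:V\to[0,1]$, tame on $V$, such that $\varphi$ is tame on $V^m$ and each value $\varphi(x)$ is one of the numbers $u_a(x_p)$. A map is a selection if its coordinates are.

Selections are closed under composition. If the inner map uses $V$ and $u_a$, and the outer map uses $W$ and $w_b$, then the composition uses $V\cap\bigcap_au_a^{-1}(W)$ and $w_b\circ u_a$.

**Lemma 8.** *There is a selection $\rho:[0,1]^2\to\partial[0,1]^2$ that leaves unchanged every coordinate equal to $0$ or $1$.*

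*Proof.*

1. *A decidable path.* Tile the complement $V$ of a nonempty thin subset of $[0,1]$. Call the endpoints of tiles vertices, and let $\nu(v)$ be the position of $v$ in an enumeration of the vertices without repetition. Moving right from $0$ through adjacent tiles gives vertices $0=t_0<t_1<\cdots$. This chain never reaches $1$.

Start at $(a_0,b_0)=(0,0)$. From $(a_s,b_s)$, increase $a_s$ by $1$ if $\nu(t_{a_s})\le\nu(t_{b_s})$, and otherwise increase $b_s$ by $1$. The larger of the two values of $\nu$ never decreases, and it tends to infinity. So we can decide whether a pair of vertices lies on the path $(t_{a_s},t_{b_s})$.

2. *Labels.* Define the offset of $(t_a,t_b)$ to be $a-a_{a+b}$. Other pairs of vertices have no offset. Offsets $0$ and $\pm1$ can be recognized, because they mean that the pair itself, or a neighbor on its antidiagonal, lies on the path.

Give each pair $(v,w)$ of vertices two labels in $\{0,1\}$. The first is $0$ exactly when $v=0$ or the offset is $-1$ or $0$. The second is $0$ exactly when $w=0$ or the offset is $0$ or $1$.

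On the four corners of any product of two tiles, one label is constant. If a factor is outside the chain, the corresponding label is $1$. Otherwise the offsets take only two values $d-1,d$, since $a_{s+1}-a_s\in\{0,1\}$. Offsets are nonpositive when $v=0$ and nonnegative when $w=0$. Hence the first label is constant if $d=0$ or $d\ge2$, and the second is constant if $d=1$ or $d\le-1$.

3. *Interpolation.* On a tile $[v,v']$ put

$$\beta_v(t)=\min\Big(1,\,2\frac{v'-t}{v'-v}\Big),\qquad\beta_{v'}(t)=\min\Big(1,\,2\frac{t-v}{v'-v}\Big),\qquad u=\min(\beta_v,\beta_{v'}).$$

At each point, one of $\beta_v,\beta_{v'}$ equals $1$. On a product of tiles, let $\rho_i(x,y)$ be the maximum of $\min(\beta_v(x),\beta_w(y))$ over the corners $(v,w)$ whose $i$-th label is $1$, or $0$ if there are none.

These definitions agree on common edges, and all values lie in $\{0,1,u(x),u(y)\}$. If a label is constant on the corners of a product, or of an edge, then $\rho_i$ has that constant value there. Both required properties follow. ∎

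**Proof of Theorem 1.**

1. *Maps into graphs.* Apply $\rho$ in turn to every pair of coordinates of $[0,1]^m$. At the end, at most one coordinate is not $0$ or $1$, so the image lies in the edges of the cube. Copy this map into all cells of the grid of mesh $2^{-j}$, reflecting it from each cell to its neighbors. The copies agree on common faces. We obtain a selection $r_j$ that maps into the edges of the grid and changes each coordinate by at most $2^{-j}$.

2. *A one-dimensional set.* For $x\in[0,1]^n$, put $e_0=x$ and $e_j=r_j(e_0,\dots,e_{j-1})$, taking $r_j$ in the appropriate dimension. Each $e_j$ is a selection. The sequence $e=(e_0,e_1,\dots)$ lies in the set $K$ of all $(\xi_0,\xi_1,\dots)$ such that, for $j\ge1$, the point $\xi_j$ lies on the edges of the $j$-th grid and

$$\|\xi_j-(\xi_0,\dots,\xi_{j-1})\|_\infty\le2^{-j}.$$

This is an effectively closed subset of the Hilbert cube. The maps $\xi\mapsto\xi_j$ send $K$ into finite graphs, and the diameters of their fibers tend uniformly to $0$. Hence $\dim K\le1$ [7, Ch. V].

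3. *The first wild layer.* Take $h$ from Fact C(ii), and put $M=h(K)$ and $E=h\circ e$. The map $h$ is an effective uniform limit of polynomials in finitely many coordinates. Therefore Lemma 6 applies to the three coordinates of $E$.

There is a tame $\pi:[0,1]^3\to[0,1]^n$ with $\pi(h(\xi))=\xi_0$ on $K$. Indeed, polynomial maps that achieve this within $2^{-k}$ exist by the Stone–Weierstrass theorem, and Fact B lets us find them. Combine them as in Lemma 2 and truncate. Thus $\pi(E(x))=x$.

4. *The other two layers.* Expand $f\circ\pi$ in a standard series, and replace the terms by their cutoffs along $M$. The new sum $F$ satisfies $F(E(x))=f(x)$. Its thin sets lie in $M$, so Lemma 7 applies. This gives three wild layers. For $n=2$, apply Lemma 7 directly to $f$ instead.

5. *Counting.* None of the numbers of neurons in Lemmas 5–7 depends on $f$. Perform the multiplications by $\Lambda$ using $4ab=(a+b)^2-(a-b)^2$. Apart from additions, every other tame function in the construction has arguments with known bounds. By [11, 2], such a function of $m$ variables can be replaced by formula (1), which uses $O(m^2)$ tame functions of one variable.

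One use of Lemma 5 in dimension $n$ then costs $O(n^3)$ functions, and $E$ needs $3n$ parallel uses. The rest of the network has constant size. Q.E.D.

### 3.5 Interval evaluation among obstacles

**Motivation.** We will delete a small block of cubes at each scale. However the blocks are placed, interval evaluation of a shallow network will succeed on some surviving cube. In Section 3.6, the blocks will be placed over all computable points.

Several arguments use a device familiar from Jockusch and Soare [8]: an answer that is computed correctly from every member of a nonempty effectively closed class is computable. Connected sets resembling $\Omega$ and $\Theta$ below occur in work on Brouwer's theorem [12, 3].

**Obstacles.** Let $n$ be $2$ or $3$, and let $N=100$. From now on, a *cube of level $j$* is a closed cell of the grid of mesh $N^{-j}$ in $[0,1]^n$. An *obstacle sequence* is any sequence $b=(b_1,b_2,\dots)$, computable or not, in which $b_j$ is a vertex of the level-$j$ grid.

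A cube of level $j$ is *alive* for $b$ if, for each $1\le i\le j$, the level-$i$ cube containing it does not contain $b_i$. A point is *free* if all cubes containing it are alive. A *domino* is an alive cube, or the union of two alive cubes of the same level with a common $(n-1)$-dimensional face.

**(G1)** Inside a domino, the alive cubes of any deeper level form a nonempty family that is connected through faces.

This follows by induction on the level. Each step deletes at most a $2\times\dots\times2$ block. The remaining children of a cube are connected, and adjacent cubes keep adjacent children.

**(G2)** An interior point $x$ of an alive cube of level $k$ is free if, for some $p$,

$$|x_p-b_{j,p}|\ge2N^{-j}\quad\text{for all }j>k.\tag{7}$$

Indeed, no level-$j$ cube can contain both $x$ and $b_j$. Condition (7) excludes at most $4/99$ of the side of the cube.

**Enclosures.** An *enclosure* of a node of a network, on a closed rational box $B$, is an open rational interval $J$ obtained by these rules:

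- for an input, $J$ contains the corresponding side of $B$;
- for $h(w_1,\dots,w_r)$ with $h$ tame, $J\supset h(\overline J_1\times\dots\times\overline J_r)$, where $J_i$ is an enclosure of $w_i$;
- for $g(w)$, Fact A lists a pair $(I,J')$ for $g$ such that $I$ contains an enclosure of $w$ and $J'\subset J$.

Enclosures can be enumerated, they pass to smaller boxes, and they contain the values at all computable points of $B$.

A family of boxes *resolves* $w$ if each member contains members on which $w$ has arbitrarily short enclosures. It *steers* $w$ if, for every full $V\subset\mathbb R$, each member contains a member on which $w$ has an enclosure with closure in $V$.

**Lemma 9.** *A family that resolves $w_1,\dots,w_r$ resolves every tame function of them. A family that resolves and steers $w$ resolves $g(w)$ for every $g$ computable on $\mathbb R$. Hence a family that resolves the inputs, and steers all networks with fewer than $L$ wild layers, resolves all networks with $L$ wild layers.*

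*Proof.* For the first claim, begin by obtaining some enclosure of each $w_i$. Short enclosures on smaller boxes meet these, so they stay in a fixed compact set. There the tame function is uniformly continuous.

For the second claim, let $V$ be the union of the intervals $I$ that Fact A lists with $|J'|<\varepsilon$. It is full. Obtain an enclosure of $w$ with closure in $V$. By Lebesgue's covering lemma, any sufficiently short enclosure on a smaller box lies in a single $I$. The third claim follows by induction. ∎

**Lemma 10.** *For any obstacle sequences $b,b'$, the cubes alive for both steer every tame function and resolve every network with one wild layer.*

*Proof.* Let $Q$ be alive for both, and let $h$ be tame. Let $\Omega$ be the set of interior points of $Q$ with a coordinate that satisfies (7) for both sequences. It fills more than half of $Q$. It is connected, being a union of hyperplane sections in all $n\ge2$ directions. So $h(\Omega)$ is an interval.

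This interval contains a computable number. That is clear unless it is a single point $t$. In that case, search for an interval of length below $\varepsilon$ that encloses $h$ on more than half of the subcubes of $Q$ of some level. Such an interval exists, and it must contain $t$. So $t$ is computable.

Thus every full $V$ contains $h(x)$ for some $x\in\Omega$. Small cubes containing $x$ are alive for both sequences. They steer $h$ and resolve the inputs. Now use Lemma 9. ∎

**Lemma 11.** *For $n=2$ and any $b$, the alive squares steer $H=\psi_1(x)+\psi_2(y)$, whenever $\psi_1,\psi_2$ are computable.*

*Proof.* Fix a full $V$ and an alive square $X_0\times Y_0$. By Lemma 10, we may assume that $\psi_1$ has an enclosure $J$ on it. By (G2), every vertical line through the interior of an alive square contains a free interior point of that square.

Suppose first that $\psi_2$ has a constant value $v$ on $Y_0$. Take a rational $x$ interior to $X_0$. Then $\psi_1(x)+v\in V$. A small alive square meeting the vertical line at $x$ has a short enclosure of $\psi_1$ that contains $\psi_1(x)$. By Lemma 10, an alive subsquare also has a short enclosure of $\psi_2$, and we are done.

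Otherwise, the values of $\psi_2$ at rational interior points of $Y_0$ are dense in some interval. Since $V$ is open and dense, compactness gives finitely many such points $y_i$ and an $\varepsilon>0$ with this property: for each $v\in\overline J$, the closed $3\varepsilon$-neighborhood of some $v+\psi_2(y_i)$ lies in $V$.

Choose grid intervals $Y_i\subset Y_0$ of one level, with $y_i\in Y_i$, on which $\psi_2$ has enclosures shorter than $\varepsilon$. Choose $X\subset X_0$ of the same level, containing an interior point of $X_0$ that satisfies (7). All squares $X\times Y_i$ are then alive.

Take a rational $x$ interior to $X$, and choose the $i$ that suits $v=\psi_1(x)$. A small alive subsquare of $X\times Y_i$ meeting the vertical line at $x$ has an enclosure of $H$ with closure in $V$. ∎

**Lemma 12.** *For $n=3$ and any $b$, the alive cubes steer every network $H$ with one wild layer.*

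*Proof.* Suppose that for some alive cube $Q_0$ and some full $V$:

$(*)$ no alive cube in $Q_0$ has an enclosure of $H$ with closure in $V$.

All cubes below lie in $Q_0$.

1. *Two enclosures on alive cubes have disjoint closures.* Suppose not. The sequences $b'$ for which $Q_0$ is alive and no two such enclosures exist form an effectively closed class that contains $b$. For each $b'$ in this class, Lemma 10 shows that the closures of all enclosures on alive cubes have exactly one common point $v$. Applied to $b$ and $b'$ together, it also shows that $v$ does not depend on $b'$.

So $v$ lies in an open rational interval $J$ exactly when, for every $b'$ in the class, some alive cube has an enclosure with closure in $J$. By Fact B, $v$ is computable. Then $v\in V$, and a short enclosure contradicts $(*)$.

2. *Signs.* Take a rational $c$ between these two closures, and $\eta>0$ with $[c-\eta,c+\eta]\subset V$. Call a cube *positive* if $H$ has an enclosure on it inside $(c,\infty)$, and *negative* if it has one inside $(-\infty,c)$. No cube is both. By $(*)$, an enclosure shorter than $\eta$ on an alive cube cannot contain $c$. So, by Lemma 10, every alive cube contains an alive cube with a sign.

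Call a domino *mixed* if it contains alive cubes of both signs. The cube $Q_0$ is mixed. Every mixed domino contains arbitrarily small mixed dominoes. To see this, use (G1) to join a negative and a positive cube by a chain of small alive cubes. Choose a sign occurring in each, and take two neighbors with different signs.

Thus the mixed dominoes resolve the inputs. They do not resolve $H$, because any enclosure on a mixed domino contains $c$. By Lemma 9, they fail to steer some tame $h$. So there are a mixed domino $P$ and a full $W$ such that:

$(**)$ no mixed domino in $P$ is mapped by $h$ into $W$.

By Lemma 10 and (G1), $P$ contains a chain $R_0,\dots,R_r$ of face-adjacent alive cubes of one level $k$, where $R_0$ is negative, $R_r$ is positive, and $h(R_0\cup R_r)\subset W$.

Let $\mathcal B$ be the class of sequences $b'$ that agree with $b$ up to level $k$ and satisfy $(*)$ and $(**)$. It is effectively closed and contains $b$.

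3. *The sign of a point.* Fix $b'\in\mathcal B$. Call a box $U\subset P$ *admissible* if it is a union of alive cubes of one level and $h(U)\subset W$. By $(**)$, all signed alive cubes in $U$ have the same sign.

Let $x$ be a free interior point of $P$ with $h(x)\in W$. For large $j$, the level-$j$ cubes containing $x$ form an admissible box. So all admissible boxes with $x$ in their interior have one sign, which we denote by $\operatorname{sg}(x)=\pm1$. It is locally constant on the set of such points.

If $x$ is free for two members of $\mathcal B$, they give it the same sign. Indeed, by Lemma 10, a small cube containing $x$ has a signed subcube that is alive for both.

4. *A connected family of paths.* Put $\ell=N^{-k}$. Let $C(b')$ be the set of $a\in[\ell/4,3\ell/4]$ such that

$$\operatorname{dist}(a-b'_{j,p},\ \ell\mathbb Z)\ge2N^{-j}\qquad(j>k,\ p=1,2,3).$$

These conditions remove length at most $12\ell/99$, so any two sets $C(b')$ intersect.

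Let $\Theta(b')$ consist of the points of $[\ell/4,3\ell/4]^3$ with at least two coordinates in $C(b')$. It is connected: first move the remaining coordinate into $C(b')$, and then change one coordinate at a time. This is where we need three dimensions.

For $\vec a\in\Theta(b')$, let $\gamma_{\vec a}$ be the polygonal path through the points $o_i+\vec a$, where $o_i$ is the lowest corner of $R_i$. Each point of the path is interior to some $R_i\cup R_{i+1}$ and has a coordinate in $\ell\mathbb Z+C(b')$. As in (G2), it is free. The path starts with sign $-1$ and ends with sign $+1$.

5. *Counting changes of sign.* Let $t\in W$. Cut $\gamma_{\vec a}$ at finitely many points where $h\in W$, so that the $h$-image of each piece lies in $W$, or strictly below $t$, or strictly above $t$.

Such a partition exists. Take $[t-2\delta,t+2\delta]\subset W$, and cut the path into pieces on which $h$ varies by less than $\delta$. Keep the pieces whose images meet $[t-\delta,t+\delta]$, and merge each run of the others.

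Let $\Delta(t)$ be the sum, over the pieces below $t$, of the sign at the end minus the sign at the start. A piece with image in $W$ has constant sign, so its difference is $0$. Hence the sum is unchanged by refinement, and it does not depend on the partition.

The same partition works for nearby $\vec a$ and $t$. So the sum is locally constant on $\Theta(b')\times W$, and by connectedness it does not depend on $\vec a$. Nor does it depend on $b'\in\mathcal B$, because any two sequences share a path and give it the same signs.

Thus $\Delta$ is a locally constant function on $W$. It equals $0$ below $\min_Ph$ and $2$ above $\max_Ph$.

6. *The contradiction.* Fix a rational $t$ and an integer $v$. Consider the statement that some partition at rational parameters, with signed admissible boxes around its points, yields the sum $v$. This condition on $(b',\vec a)$ is effectively open. It holds throughout the effectively closed set

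$$\{(b',\vec a):\ b'\in\mathcal B,\ \vec a\in\Theta(b')\}$$

exactly when $v=\Delta(t)$. By Fact B, we can compute $\Delta$ at rational arguments.

Bisection now gives a computable $t^*$ such that $\Delta$ is nonconstant in every neighborhood of $t^*$. But $W$ is full, so $t^*\in W$. This contradicts step 5. ∎

Lemmas 9–12 give the following conclusion.

**Corollary.** *Let $n$ be $2$ or $3$. For every obstacle sequence, the alive cubes resolve every expression of type (a) or (b) whose functions of one variable are computable on $\mathbb R$.*

### 3.6 Functions that shallow networks cannot compute

It suffices to treat $n=2$ and $n=3$. For larger $n$, use a function of the first three variables, and fix the other inputs of the network.

1. *Obstacles over all computable points.* Ask the $j$-th program for an approximation, within $N^{-j}/4$ in each coordinate, to the point that it may be computing. If it answers, require $b_j$ to be the level-$j$ vertex obtained by rounding the answer. The sequences that meet all these requirements form a nonempty effectively closed class $\mathcal E$.

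Let $S$ be the set of points that, for some $b\in\mathcal E$, lie in alive cubes of all levels. By Fact B, it is effectively closed. If the $j$-th program computes $x$, then every level-$j$ cube containing $x$ contains $b_j$. So $S$ is thin. By (G2), for each $b\in\mathcal E$, every alive cube meets $S$.

2. *Proof of Theorem 3.* Take $f=\sin(1/d_S)$, and fix $b\in\mathcal E$. On an alive cube, $d_S$ vanishes somewhere and is positive at rational points. So $f$ comes arbitrarily close to both $1$ and $-1$ at rational points of that cube. By the Corollary, $\tilde f$ varies by less than any given $\varepsilon$ on some alive cube. Hence $\sup|f-\tilde f|\ge1$. Q.E.D.

3. *The function for Theorem 2.* Let $\alpha_0,\alpha_1,\dots$ be a computable increasing sequence of rationals in $[0,1]$ with a non-computable limit $\alpha$ [14]. Put $\lambda(2^{-j})=\alpha_j$ and $\lambda(0)=\alpha$, and interpolate linearly. Then $\lambda$ is continuous on $[0,1]$ and tame on $(0,1]$.

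Enumerate the rational boxes in $[0,1]^n$. Inside the $i$-th one, choose a rational box $B_i$ that misses $S^1,\dots,S^{i-1}$, and let $S^i$ be the rescaled copy of $S$ in $B_i$. The function

$$f=\sum_{i\ge1}2^{-i}\lambda(d_{S^i})$$

is continuous and computable.

4. *Reduction to total activation functions.* Suppose that an expression of type (a) or (b) represents $f$, with each function of one variable computable only at the values that it receives. Treat these functions in their order in the network, shrinking the box of inputs as we go.

If the argument of $g$ is constant on the current box, replace $g$ by a constant. Otherwise, the argument takes every computable value in some rational interval $[a,a']$ with $a<a'$. By continuity, it stays in $[a,a']$ on a smaller box. Extend $g$ from $[a,a']$ to $\mathbb R$ by constants.

The final box contains some $B_i$. On $B_i$, the function $f$ is represented by an expression of the same type, with all functions of one variable computable on $\mathbb R$.

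5. *Computing $\alpha$.* For $j\ne i$, take the cutoff of $2^{-j}\lambda(d_{S^j})$ along $S^i$. Since $S^j\cap S^i=\emptyset$, these cutoffs are tame, and so is their sum $\varphi$. The continuous function $f-\varphi$ equals $2^{-i}\alpha$ on $S^i$.

Rescale $B_i$ to the unit cube, and let $b\in\mathcal E$. By the Corollary and Lemma 9, the alive cubes resolve the network for $f-\varphi$. Every alive cube meets $S$. By continuity, the closure of every enclosure on an alive cube therefore contains $2^{-i}\alpha$.

So $2^{-i}\alpha$ lies in an open rational interval $J$ exactly when, for every $b\in\mathcal E$, some alive cube has an enclosure with closure in $J$. By Fact B, $\alpha$ is computable. This contradiction proves Theorem 2. Q.E.D.
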